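# Necessary and sufficient conditions for the full regularization rate in elliptic control problems with sparsity functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear elliptic control problem with $L^1$-cost and box constraints is regularized by the term $\frac\alpha2\|u\|_{L^2}^2$. In two and three dimensions, and for $H^2$-bounds $u_a<0<u_b$ that stay away from zero, we determine exactly when the controls converge in $L^2$ with order $\alpha^{1/2}$ and, simultaneously, the states with order $\alpha$. No structure of the solution is presupposed, and singular arcs are admitted. The criterion is a source-measure condition whose source element may change with the scale. In two dimensions with bounded desired state, one source element suffices, so that the known sufficient condition is also necessary. In three dimensions, we construct a problem that has these rates although the known condition fails for every exponent.

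**Mathematics Subject Classification.** 49K20, 49N45, 65J20.

**Keywords and phrases.** Sparsity, regularization error estimates, converse results, source conditions, singular arcs.

## 1. Introduction

This article is concerned with the problem **(P)** of minimizing
$$J(y,u)=\frac12\|y-y_d\|_{L^2}^2+\beta\|u\|_{L^1}+\frac\alpha2\|u\|_{L^2}^2\tag{1.1}$$
subject to
$$Ay=u\ \text{ in }\Omega,\qquad y|_\Gamma=0,\qquad u_a\le u\le u_b\ \text{ a.e. in }\Omega,\tag{1.2}$$
where $A$ is an elliptic operator on a domain $\Omega\subset\mathbb R^n$, $n=2,3$. The parameter $\beta\ge0$ is fixed. We write $u_\alpha,y_\alpha,p_\alpha$ for the optimal control, state and adjoint state belonging to $\alpha\ge0$. For $0<\kappa\le1$ we ask when
$$\|y_0-y_\alpha\|_{L^2}^2+\alpha\|u_0-u_\alpha\|_{L^2}^2\le C\alpha^{1+\kappa}\quad\text{for small }\alpha>0.\tag{E$_\kappa$}$$
We call $(\mathrm E_1)$ the *full rate*. It amounts to
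$$\|u_0-u_\alpha\|_{L^2}=O(\alpha^{1/2}),\qquad \|y_0-y_\alpha\|_{L^2}+\|p_0-p_\alpha\|_{L^\infty}=O(\alpha).$$

The answer depends on the layers $L_\varepsilon:=\{x\in\Omega:\ \big||p_0(x)|-\beta\big|\le\varepsilon\}$. G. Wachsmuth and D. Wachsmuth [13], Theorem 3.7, assume that their Lebesgue measure satisfies
$$\mu(L_\varepsilon)\le C\varepsilon.\tag{1.3}$$
They obtain $(\mathrm E_\kappa)$ for all $\kappa<1$, and the full rate if (1.3) also holds uniformly with $p_\alpha$ in place of $p_0$.

We replace (1.3) by a condition that is necessary as well as sufficient. Let $P$ be the pointwise projection onto the interval across which the control switches, see Section 2, and let $\mathcal S$ be the solution operator of the state equation. Suppose that $u_a,u_b\in H^2(\Omega)$ and $u_a<0<u_b$ on $\bar\Omega$. Theorem 3.7 below shows that the full rate holds **if and only if** there is a bounded family $(w_\varepsilon)$ in $L^2(\Omega)$ with
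$$\mu\big(L_\varepsilon\cap\{u_0\ne P\mathcal Sw_\varepsilon\}\big)\le C\varepsilon\quad\text{for small }\varepsilon>0.\tag{1.4}$$
For bang-off-bang controls the criterion is geometric: after a set of measure $O(\varepsilon)$ is removed from $L_\varepsilon$, the different phases of $u_0$ keep a fixed distance from each other and from $\Gamma$. For these controls we also characterize the validity of $(\mathrm E_\kappa)$ for all $\kappa<1$, see Proposition 3.8.

If in addition $n=2$ and $y_d$ is bounded, then $w_\varepsilon$ can be chosen independent of $\varepsilon$. In this case, for $\beta>0$, a bang-off-bang control has the full rate exactly when it does not switch at a critical point of $p_0$, see Theorem 4.2. For $n=3$ the dependence on $\varepsilon$ cannot be removed, see Section 5.

Let us place these results in the literature. D. Wachsmuth and G. Wachsmuth [11] combined the measure condition with the projected source condition known from Neubauer [8]. In our notation, their *source-measure condition* provides a single $w\in L^2(\Omega)$ with
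$$\mu\big(L_\varepsilon\cap\{u_0\ne P\mathcal Sw\}\big)\le C\varepsilon^\kappa.\tag{1.5}$$
For $\kappa=1$ it yields the full rate, so the uniformity assumption of [13] is already known to be dispensable. For $\beta=0$, von Daniels [1], Theorem 11, improved the exponents and derived $(\mathrm E_\kappa)$ from (1.5).

In the converse direction, the rate $O(\alpha)$ for the states implies the source condition on $L_0$, and rates with $\kappa>1$ imply the measure condition. We refer to [12], to [1], Theorems 12 and 13, and to Pörner and D. Wachsmuth [9] for semilinear equations. Whether the second implication extends to $\kappa\le1$, the range containing (1.3), is posed as an open question after Theorem 13 in [1]. Section 5 gives a negative answer for all these exponents, even for the weaker condition (1.5). Theorem 4.2 gives a positive result for (1.5) with $\kappa=1$ in the plane. Abstract converse results in terms of variational source conditions are also available, see Flemming [4]. They do not describe the solutions that satisfy such a condition.

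Our equivalences concern the control and state errors jointly. For an individual exponent $\kappa<1$, a gap remains between our necessary and our sufficient condition.

### Notations and assumptions

Throughout, $\Omega$ is a bounded Lipschitz domain with boundary $\Gamma$, and $Ay=-\operatorname{div}(a\nabla y)+c_0y$. The matrix $a$ is symmetric, uniformly positive definite and Lipschitz continuous on $\bar\Omega$. We assume that $c_0\in L^\infty(\Omega)$ and that $A$ is coercive on $H_0^1(\Omega)$. The data satisfy $y_d\in L^2(\Omega)$, $u_a,u_b\in L^\infty(\Omega)$ and $-M\le u_a\le0\le u_b\le M$ with a constant $M>0$. The converse results require
$$u_a\le-\sigma,\qquad u_b\ge\sigma\qquad\text{for some }\sigma>0.\tag{1.6}$$

The operator $\mathcal S$ is self-adjoint on $L^2(\Omega)$. Its range $\mathcal R$ is a Hilbert space with norm $\|q\|_{\mathcal R}=\|Aq\|_{L^2}$. By elliptic regularity, see [5], Theorems 8.8, 8.15 and 8.29, we have $\mathcal R\subset H^2_{\rm loc}(\Omega)$, and there is $\gamma\in(0,1)$ with
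$$\|q\|_{C^{0,\gamma}(\bar\Omega)}\le C\|q\|_{\mathcal R},\qquad q|_\Gamma=0\qquad\forall q\in\mathcal R.\tag{1.7}$$
The product rule shows that $\mathcal R$ contains all $H^2$-functions with compact support in $\Omega$, and that multiplication by a function from $C^\infty(\mathbb R^n)$ is continuous on $\mathcal R$. Functions in $H^2$ are identified with their continuous representatives. Generic constants $c,C>0$ never depend on $\alpha$ or $\varepsilon$.

## 2. Optimality conditions

For every $\alpha\ge0$, Problem **(P)** has exactly one solution. With $p_\alpha=\mathcal S(y_d-y_\alpha)$, it is characterized by
$$(p_\alpha-\alpha u_\alpha,u-u_\alpha)\le\beta\big(\|u\|_{L^1}-\|u_\alpha\|_{L^1}\big)\quad\text{for all admissible }u,\tag{2.1}$$
see Stadler [10] and [13], Section 2. For $\alpha>0$ this means that $u_\alpha$ is the pointwise projection of $\alpha^{-1}\operatorname{sign}(p_\alpha)(|p_\alpha|-\beta)^+$ onto $[u_a,u_b]$.

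To treat both levels $\pm\beta$ at once, let us define on $\bar\Omega$
$$(g,u_-,u_+):=\begin{cases}(p_0,\ u_a,\ u_b)&\text{if }\beta=0,\\ (p_0-\beta,\ 0,\ u_b)&\text{if }\beta>0\text{ and }p_0\ge0,\\ (p_0+\beta,\ u_a,\ 0)&\text{if }\beta>0\text{ and }p_0<0,\end{cases}$$
and $Pq:=\max(u_-,\min(q,u_+))$. Then $|g|=\big||p_0|-\beta\big|$, and (2.1) for $\alpha=0$ is equivalent to
$$u_-\le u_0\le u_+,\qquad u_0=u_+\text{ on }\{g>0\},\qquad u_0=u_-\text{ on }\{g<0\}.\tag{2.2}$$
We choose representatives for which these pointwise relations hold everywhere in $\Omega$, and we put $u_0:=0$ on $\Gamma$. Further, we set
$$T:=\{x\in\bar\Omega:g(x)=0\},\qquad L_\varepsilon^\pm:=L_\varepsilon\cap\{u_0=u_\pm\},\qquad \Omega_s:=\{x\in\Omega:u_-<u_0<u_+\}.$$
The set $T$ is compact and contains the *singular set* $\Omega_s$. Moreover, $L_\varepsilon=L_\varepsilon^+\cup L_\varepsilon^-\cup\Omega_s$. The control $u_0$ is called *bang-off-bang* if $\mu(\Omega_s)=0$.

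For $\beta>0$, the continuity of $p_0$ shows that
$$\{p_0\ge\beta/2\},\quad\{p_0\le-\beta/2\}\quad\text{and}\quad\Gamma\quad\text{have positive mutual distances.}\tag{2.3}$$
The first two sets cover $L_{\beta/2}$. Hence the case distinction in the definition of $g,u_\pm$ causes no discontinuities near $T$.

**Lemma 2.1.** *Let $\alpha>0$, $v:=u_0-u_\alpha$ and $b:=\beta|u_\alpha|-\beta|u_0|+p_0v$. Then*
$$\|y_0-y_\alpha\|_{L^2}^2+\alpha\|v\|_{L^2}^2+\int_\Omega b\,dx\le\alpha(u_0,v).\tag{2.4}$$
*Moreover, $b\ge|g||v|$ and $b\ge\beta|u_\alpha-Pu_\alpha|$ hold pointwise.*

*Proof.* Inequality (2.4) follows from (2.1) with $u=u_0$, since $(p_\alpha-p_0,v)=\|y_0-y_\alpha\|_{L^2}^2$.

For $\beta=0$, (2.2) gives $b=|g||v|$. Let $\beta>0$. By symmetry we may consider a point with $p_0\ge0$. If $p_0\ge\beta$, then $b\ge(p_0-\beta)v=|g||v|$. If $p_0<\beta$, then $u_0=0$ and $b\ge(\beta-p_0)|u_\alpha|=|g||v|$. Finally, $u_\alpha\ne Pu_\alpha$ only if $u_\alpha<0$. In that case $Pu_\alpha=0$ and $b=(\beta+p_0)|u_\alpha|+(p_0-\beta)u_0\ge\beta|u_\alpha|$. □

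**Lemma 2.2.** *The function $q_\alpha:=(p_\alpha-p_0)/\alpha$ satisfies $\|q_\alpha\|_{\mathcal R}=\alpha^{-1}\|y_0-y_\alpha\|_{L^2}$. For all sufficiently small $\alpha>0$ and $\varepsilon\ge0$,*
$$|u_\alpha-Pq_\alpha|\le\varepsilon/\alpha\quad\text{on }L_\varepsilon.$$

*Proof.* The first claim follows from $A(p_\alpha-p_0)=y_0-y_\alpha$. By (2.4) and (1.7), $p_\alpha\to p_0$ uniformly. If $\beta>0$ and $\alpha$ is small, $p_\alpha$ therefore has the sign of $p_0$ on $L_{\beta/2}$. There, the projection formula becomes $u_\alpha=P(g/\alpha+q_\alpha)$. For $\beta=0$ this identity holds in all of $\Omega$. Since $P$ is pointwise nonexpansive, the claim follows. □

## 3. Estimates of the regularization error and their converse

### 3.1. Estimation by scale-dependent source elements

We begin with an upper bound. Its proof follows the arguments of [11] and [1], Lemmas 8–10, but leaves the source element free.

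**Lemma 3.1.** *Let $q\in\mathcal R$, $\Lambda\ge M+\|q\|_{L^\infty}$, $\alpha>0$ and $\varepsilon=\Lambda\alpha$. If $\beta>0$, assume $\varepsilon\le\beta$. Then*
$$\|y_0-y_\alpha\|_{L^2}^2+\alpha\|u_0-u_\alpha\|_{L^2}^2\le\alpha^2\|q\|_{\mathcal R}^2+\alpha\Lambda^2\mu\big(L_\varepsilon\cap\{u_0\ne Pq\}\big).$$

*Proof.* The right-hand side of (2.4) equals $\alpha(u_0-q,v)+\alpha(Aq,y_0-y_\alpha)$. The second term is at most $\frac12\alpha^2\|q\|_{\mathcal R}^2+\frac12\|y_0-y_\alpha\|_{L^2}^2$.

We estimate the first term pointwise. Outside $L_\varepsilon$ we have $\alpha(u_0-q)v\le\varepsilon|v|\le b$. Where $u_0=Pq$, the projection property gives $(u_0-q)(u_0-Pu_\alpha)\le0$, and hence
$$\alpha(u_0-q)v\le\varepsilon|Pu_\alpha-u_\alpha|\le b.$$
Here we used that $Pu_\alpha=u_\alpha$ if $\beta=0$. On the remaining set $L_\varepsilon\cap\{u_0\ne Pq\}$ we use $\alpha(u_0-q)v\le\frac\alpha2(\Lambda^2+v^2)$. Inserting these bounds into (2.4) proves the claim. □

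**Corollary 3.2.** *Let $0<\kappa\le1$. If a bounded family $(q^\varepsilon)$ in $\mathcal R$ satisfies $\mu(L_\varepsilon\cap\{u_0\ne Pq^\varepsilon\})\le C\varepsilon^\kappa$ for all small $\varepsilon>0$, then $(\mathrm E_\kappa)$ holds.*

*Proof.* Apply Lemma 3.1 with $\Lambda=M+\sup_\varepsilon\|q^\varepsilon\|_{L^\infty}$ and $q=q^{\Lambda\alpha}$. □

### 3.2. Characterization of the full rate

In this subsection we assume (1.6) and $u_a,u_b\in H^2(\Omega)$. Let us introduce two properties of $u_0$.

**(S)** There is $\bar q\in\mathcal R$ with $u_0=\bar q$ a.e. on $\Omega_s$.

**(C)** For every $\tau>0$ there are $r,C>0$ such that, for each sufficiently small $\varepsilon>0$, some set $Z_\varepsilon\subset\Omega$ with $\mu(Z_\varepsilon)\le C\varepsilon$ satisfies
$$|u_0(x)-u_0(x')|\le\tau\qquad\text{for all }x,x'\in(L_\varepsilon\setminus Z_\varepsilon)\cup\Gamma\text{ with }|x-x'|\le r.$$

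Under (1.3) one may discard the whole layer. Property (C) only requires that the jumps of $u_0$ can be removed from it.

**Lemma 3.3.** *The full rate implies* (S) *and* (C).

*Proof.* By Lemma 2.2, $(q_\alpha)$ is bounded in $\mathcal R$ as $\alpha\to0$. Property (S) is obtained as in [12]. A subsequence of $(q_\alpha)$ converges weakly in $\mathcal R$, and thus uniformly, to some $\bar q$. Since $u_\alpha=Pq_\alpha$ on $L_0$, we find $u_0=P\bar q$ a.e. on $L_0$. On $\Omega_s$ this means $u_0=\bar q$.

Given $\tau$ and small $\varepsilon$, put $\alpha=8\varepsilon/\tau$ and $Z_\varepsilon=\{|u_\alpha-u_0|>\tau/8\}$. Chebyshev's inequality yields $\mu(Z_\varepsilon)\le C\tau^{-3}\varepsilon$. By Lemma 2.2, $|u_0-Pq_\alpha|\le\tau/4$ on $L_\varepsilon\setminus Z_\varepsilon$, and both functions vanish on $\Gamma$. By (1.7), (2.3) and the continuity of the bounds, the functions $Pq_\alpha$ have a modulus of continuity on $L_\varepsilon\cup\Gamma$ that is independent of small $\varepsilon$. We choose $r$ such that this modulus is at most $\tau/2$. □

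The main task is to recover source elements from (S) and (C). The difficulty lies at points where the singular control reaches $u_-$ or $u_+$. We first show that $\Omega_s$ is essentially open.

**Lemma 3.4.** *Let $Q$ be an open cube and $f\in H^2(Q)$. If $\mu(\{0<|f|\le\varepsilon\})\le C\varepsilon$ for small $\varepsilon$, then either $f\equiv0$ or $f\ne0$ a.e. in $Q$.*

*Proof.* Consider the closed segments $I$ that cross $Q$ parallel to one of its edges. By Fubini's theorem and Fatou's lemma, for almost every $I$ the restriction $\varphi=f|_I$ belongs to $H^2(I)\subset C^1(I)$ and satisfies
$$\liminf_{k\to\infty}\,k\,\big|\{0<|\varphi|\le1/k\}\big|<\infty.\tag{3.1}$$
Suppose that such a $\varphi\not\equiv0$ has infinitely many zeros. Their accumulation points form a nonempty, closed, proper subset of $I$. Let $t$ be a relative boundary point of this subset. Then $\varphi(t)=\varphi'(t)=0$, and $\varphi$ does not vanish identically on any interval $I'$ that is a neighborhood of $t$ in $I$. Consequently,
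$$\big|\{0<|\varphi|\le\varepsilon\}\big|\ge\varepsilon\big/\sup_{I'}|\varphi'|\quad\text{for small }\varepsilon.$$
Shrinking $I'$ contradicts (3.1).

Thus the characteristic function of $\{f=0\}$ is a.e. constant on almost every such segment. Its distributional gradient vanishes, which proves the claim. □

Let $\Sigma$ be the set of points all of whose neighborhoods meet $\Omega_s$ in positive measure. It is a closed subset of $T$, and $\mu(\Omega_s\setminus\Sigma)=0$. Under (S), continuity gives $u_-\le\bar q\le u_+$ on $\Sigma$. The set $T\cap\Gamma$ is empty unless $\beta=0$, so that $u_-<0=\bar q<u_+$ on $T\cap\Gamma$.

**Lemma 3.5.** *Assume* (S) *and* (C), *and let $x_0\in\Sigma\cup(T\cap\Gamma)$.*

(i) *If $\bar q(x_0)\ne u_+(x_0)$, there is a ball $B$ centered at $x_0$ with $\mu(L^+_\varepsilon\cap B)\le C\varepsilon$ for small $\varepsilon$. The same holds with $-$ in place of $+$.*

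(ii) *If $x_0\in\Omega$ and $u_-(x_0)<\bar q(x_0)<u_+(x_0)$, then almost every point near $x_0$ belongs to $\Omega_s$.*

*Proof.* (i) We apply (C) with $\tau=|\bar q(x_0)-u_+(x_0)|/4$. Let $B$ have diameter at most $r$, and let it be so small that $\bar q$ and $u_+$ differ in $B\cap\bar\Omega$ by at most $\tau$ from their values at $x_0$.

For small $\varepsilon$ there is $x'\in B\cap((L_\varepsilon\setminus Z_\varepsilon)\cup\Gamma)$ with $u_0(x')=\bar q(x')$. Indeed, we can take $x'=x_0$ if $x_0\in\Gamma$, and otherwise we use $\mu(\Omega_s\cap B)>\mu(Z_\varepsilon)$. Every $x\in L_\varepsilon^+\cap B$ satisfies $|u_0(x)-u_0(x')|\ge2\tau$, and therefore lies in $Z_\varepsilon$. The other sign is treated in the same way.

(ii) By (i), both sets $L_\varepsilon^\pm$ have measure $O(\varepsilon)$ in a small cube $Q$ around $x_0$. They cover $\{0<|g|\le\varepsilon\}$, while $\{g=0\}\supset\Omega_s$ has positive measure in $Q$. Lemma 3.4 gives $g\equiv0$ in $Q$. Hence $Q\setminus\Omega_s\subset L_\varepsilon^+\cup L_\varepsilon^-$ for all $\varepsilon$, so that $Q\setminus\Omega_s$ is a null set. □

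Near a point where $\bar q=u_+$, we will have to keep $\bar q$ on some components of $\{\bar q<u_+\}$ and to raise it to at least $u_+$ on the others. Truncation would destroy the $H^2$-regularity. The following lemma, whose proof is given in the appendix, provides a substitute.

**Lemma 3.6.** *Let $n\in\{2,3\}$, and let $h\in H^2(\mathbb R^n)$ have compact support. Suppose that $D\subset\{h<0\}$ and $\{h<0\}\setminus D$ are both open. Then there is $\tilde h\in H^2_{\rm loc}(\mathbb R^n)$ with $\tilde h=h$ in $D$ and $\tilde h\ge0$ in $\mathbb R^n\setminus D$.*

We are now in a position to prove the main result.

**Theorem 3.7.** *Let $u_a,u_b\in H^2(\Omega)$ satisfy* (1.6). *Then the following statements are equivalent.*

(a) *As $\alpha\to0$, we have $\|u_0-u_\alpha\|_{L^2}=O(\alpha^{1/2})$ and $\|y_0-y_\alpha\|_{L^2}+\|p_0-p_\alpha\|_{L^\infty}=O(\alpha)$.*

(b) *The control $u_0$ has the properties* (S) *and* (C).

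(c) *There is a bounded family $(q^\varepsilon)$ in $\mathcal R$ such that $\mu(L_\varepsilon\cap\{u_0\ne Pq^\varepsilon\})\le C\varepsilon$ for all small $\varepsilon>0$.*

*Proof.* Lemma 3.3 gives (a) ⇒ (b), and Corollary 3.2 with (1.7) gives (c) ⇒ (a). Let us assume (b). For each $x_0\in\bar\Omega$ we construct a ball $B$ centered at $x_0$ and a bounded family $(q^\varepsilon)$ in $\mathcal R$ such that
$$\mu\big(B\cap L_\varepsilon\cap\{u_0\ne Pq^\varepsilon\}\big)\le C\varepsilon\quad\text{for small }\varepsilon.\tag{3.2}$$

**Case 1.** $x_0\notin T$.

A small ball does not meet $L_\varepsilon$ for small $\varepsilon$, and we take $q^\varepsilon=0$.

**Case 2.** $x_0\in T\setminus(\Sigma\cup\Gamma)$.

We use (C) with $\tau=\sigma/2$. Choose $B\Subset\Omega$ of diameter at most $r$ such that $\mu(B\cap\Omega_s)=0$ and, if $\beta>0$, $p_0$ has a fixed sign in $B$. Then $u_+(x)-u_-(x')\ge\sigma$ for $x,x'\in B$. Hence one of the sets $B\cap L_\varepsilon^\pm$ is contained in $Z_\varepsilon$, and
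$$\min\{\mu(B\cap L_\varepsilon^+),\ \mu(B\cap L_\varepsilon^-)\}\le C\varepsilon.\tag{3.3}$$
Let $\zeta\in C_c^\infty(\Omega)$ equal $1$ on $B$. We put $q^\varepsilon=M\zeta$ if the minimum is attained by $L_\varepsilon^-$, and $q^\varepsilon=-M\zeta$ otherwise. Since $P(\pm M)=u_\pm$, this gives (3.2).

**Case 3.** $x_0\in\Sigma\cup(T\cap\Gamma)$ and $u_-(x_0)<\bar q(x_0)<u_+(x_0)$.

We take $q^\varepsilon=\bar q$. Then $u_0=P\bar q$ a.e. on $\Omega_s$, and Lemma 3.5(i) bounds the rest of $B\cap L_\varepsilon$.

**Case 4.** $x_0\in\Sigma\cap\Omega$ and $\bar q(x_0)\in\{u_-(x_0),u_+(x_0)\}$.

By symmetry, let $\bar q(x_0)=u_+(x_0)$. Choose a ball $B'\Subset\Omega$ centered at $x_0$ such that $u_\pm$ are $H^2$-functions near $\overline{B'}$, $\bar q>u_-$ in $B'$, and
$$\mu(B'\cap L^-_\varepsilon)\le C\varepsilon.\tag{3.4}$$
This is possible by Lemma 3.5(i). Let $B$ be the concentric ball of half the radius. Take $\zeta\in C^\infty(\mathbb R^n)$ that is positive in $B'$, zero outside $B'$, and equal to $1$ in $B$. We set
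$$h:=\zeta(\bar q-u_+),\qquad D:=\{h<0\}\cap\Sigma.$$
By Lemma 3.5(ii), $D$ is open and almost all of its points lie in $\Omega_s$. Conversely, almost every point of $\Omega_s\cap B'$ lies in $D$. The set $\{h<0\}\setminus D$ is open because $\Sigma$ is closed.

Let $\tilde h$ be given by Lemma 3.6, and put $q:=\zeta(u_++\tilde h)\in\mathcal R$. Almost everywhere in $B\cap D$ we have $q=\bar q=u_0$, and thus $Pq=u_0$. Almost everywhere in $B\setminus D$ we have $Pq=u_+$ and $u_0\in\{u_-,u_+\}$. Therefore
$$u_0=Pq\quad\text{a.e. in }B\setminus\{u_0=u_-\}.\tag{3.5}$$
By (3.4), estimate (3.2) holds with $q^\varepsilon=q$.

These four cases cover $\bar\Omega$. We select a finite subcover of balls $B_j$ with families $(q_j^\varepsilon)$, and a subordinate smooth partition of unity $(\zeta_j)$ on $\bar\Omega$. The family $q^\varepsilon=\sum_j\zeta_jq_j^\varepsilon$ is bounded in $\mathcal R$. For fixed $x$, the real numbers whose projection onto $[u_-(x),u_+(x)]$ equals $u_0(x)$ form an interval. Hence $Pq^\varepsilon(x)=u_0(x)$ at every $x\in L_\varepsilon$ outside the finitely many sets in (3.2). This proves (c). □

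As a consequence, for $\beta>0$ the full rate fails whenever $\mu(\Omega_s)>0$ and $u_0$ is bounded away from $u_-$ and $u_+$ on $\Omega_s$. Otherwise, Lemma 3.5(ii) would make the nonempty compact set $\Sigma\subset\Omega$ open in $\mathbb R^n$.

### 3.3. Discussion of bang-off-bang controls and of other exponents

Assumption (1.3) forces $u_0$ to be bang-off-bang. For such controls we need neither source elements nor smooth bounds. Let us say that $u_0$ is *$(\kappa,\lambda)$-separated* if there are $c,C>0$ and, for each small $\varepsilon>0$, a set $Z_\varepsilon$ with $\mu(Z_\varepsilon)\le C\varepsilon^\kappa$ such that
$$L_\varepsilon^+\setminus Z_\varepsilon,\qquad L_\varepsilon^-\setminus Z_\varepsilon,\qquad\Gamma$$
have mutual distances at least $c\varepsilon^\lambda$.

**Proposition 3.8.** *Assume* (1.6) *and $\mu(\Omega_s)=0$. For $0<\kappa\le1$,*
$$u_0\text{ is }\big(\kappa,\tfrac{1-\kappa}{4}\big)\text{-separated}\ \Rightarrow\ (\mathrm E_\kappa)\ \Rightarrow\ u_0\text{ is }\big(\kappa,\tfrac{1-\kappa}{2\gamma}\big)\text{-separated}.$$
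*In particular, the full rate holds if and only if $u_0$ is $(1,0)$-separated. Estimate $(\mathrm E_\kappa)$ holds for all $\kappa<1$ if and only if $u_0$ is $(\kappa,\lambda)$-separated for all $\kappa<1$ and $\lambda>0$.*

*Proof.* For the first implication, put $\varepsilon=2M\alpha$ and $r=c\varepsilon^{(1-\kappa)/4}$. Mollification at a scale proportional to $r$ gives $q\in C_c^\infty(\Omega)$ with $|q|\le M$, with $q=\pm M$ on $L_\varepsilon^\pm\setminus Z_\varepsilon$, and with $\|q\|_{\mathcal R}\le Cr^{-2}$. Lemma 3.1 with $\Lambda=2M$ yields $(\mathrm E_\kappa)$.

For the second implication, put $\alpha=8\varepsilon/\sigma$ and $Z_\varepsilon=\{|u_\alpha-u_0|>\sigma/8\}$, so that $\mu(Z_\varepsilon)\le C\varepsilon^\kappa$. Lemma 2.2 and $u_+-u_-\ge\sigma$ give
$$q_\alpha\ge u_+-\sigma/4\ \text{ on }L_\varepsilon^+\setminus Z_\varepsilon,\qquad q_\alpha\le u_-+\sigma/4\ \text{ on }L_\varepsilon^-\setminus Z_\varepsilon,\qquad q_\alpha=0\ \text{ on }\Gamma.$$
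Let $x,x'$ belong to two different ones of these sets. Either (2.3) bounds their distance from below, or (1.6) gives $|q_\alpha(x)-q_\alpha(x')|\ge\sigma/2$. In the latter case, (1.7) implies $\sigma/2\le C\alpha^{(\kappa-1)/2}|x-x'|^\gamma$, as required.

The two equivalences follow by taking $\kappa=1$ and by letting $\kappa\nearrow1$, respectively. □

For $\beta>0$, no nonzero solution does better than the full rate.

**Proposition 3.9.** *Assume* (1.6), *$\beta>0$ and $\|u_0\|_{L^2}>0$. Then $\|y_0-y_\alpha\|_{L^2}^2+\alpha\|u_0-u_\alpha\|_{L^2}^2\ge c\alpha^2$ for small $\alpha$.*

*Proof.* Suppose that the left-hand side is $o(\alpha^2)$ along a null sequence. Then $q_\alpha\to0$ uniformly, and Lemma 2.2 gives $u_0=0$ a.e. on $L_0$. Thus $\{|p_0|>\beta\}$ is nonempty, and we may assume $\{p_0>\beta\}\ne\emptyset$.

Put $\varepsilon=\sigma\alpha/4$ and $N=\{\beta<p_0\le\beta+\varepsilon\}$. On $N$ we have $u_0\ge\sigma$ and eventually $|u_\alpha|\le\sigma/2$. Hence $\mu(N)=o(\varepsilon)$. Testing the adjoint equation with $z=\min((p_0-\beta)^+,\varepsilon)$ gives $\|\nabla z\|_{L^2}^2\le C\varepsilon$. Poincaré's inequality now leads to the contradiction
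$$c\varepsilon\le\|z\|_{L^1}\le C\|\nabla z\|_{L^1}\le C(\varepsilon\,\mu(N))^{1/2}=o(\varepsilon).\qquad\square$$

## 4. The two-dimensional case

In this section, let $n=2$ and $y_d\in L^\infty(\Omega)$. Then $\operatorname{div}(a\nabla p_0)$ is bounded, and $p_0\in W^{2,4}_{\rm loc}(\Omega)\subset C^1(\Omega)$, see [5], Chapter 9.

If $x_0\in T\cap\Omega$ and $\nabla p_0(x_0)\ne0$, integration along lines parallel to $\nabla p_0(x_0)$ gives
$$\mu(B\cap L_\varepsilon)\le C\varepsilon\tag{4.1}$$
in a small disc $B$ around $x_0$. This observation is due to Deckelnick and Hinze [2]. The next lemma is a one-sided converse.

**Lemma 4.1.** *Let $x_0\in T\cap\Omega$ with $\nabla p_0(x_0)=0$, and let $f=g$ or $f=-g$. Suppose that*
$$\liminf_{\varepsilon\searrow0}\varepsilon^{-1}\mu\big(B\cap\{0<f\le\varepsilon\}\big)<\infty$$
*for a disc $B$ centered at $x_0$. Then one of the sets $\{f>0\}$, $\{f\le0\}$ has measure zero in some neighborhood of $x_0$.*

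*Proof.* Let $x_0=0$. We shrink $B$ such that $B\Subset\Omega$ and $f$ differs from $p_0$ or $-p_0$ by a constant in $B$. First we show
$$|\nabla f(x)|\le C|x|\,\big|\log|x|\big|\quad\text{for small }x\ne0.\tag{4.2}$$
For this estimate we may assume, after a linear change of variables, that $a(0)$ is the identity. Then $|\Delta f(\xi)|\le C(1+|\xi||\nabla^2f(\xi)|)$. In $B$, the function $f$ is the sum of a harmonic function and the Newtonian potential of $\chi_B\Delta f$. Using $\nabla f(0)=0$ and
$$\left|\frac{x-\xi}{|x-\xi|^2}+\frac{\xi}{|\xi|^2}\right|=\frac{|x|}{|\xi||x-\xi|},$$
we obtain
$$|\nabla f(x)|\le C|x|\left(1+\int_B\frac{d\xi}{|\xi||x-\xi|}+\int_B\frac{|\nabla^2f(\xi)|}{|x-\xi|}\,d\xi\right).$$
The first integral is $O(|\log|x||)$. The second is bounded since $\nabla^2f\in L^4(B)$. This proves (4.2).

Choose $\varepsilon_k\searrow0$ such that $N_k:=B\cap\{0<f\le\varepsilon_k\}$ satisfies $\mu(N_k)\le C\varepsilon_k$. Call a small radius $r$ *mixed* if the circle $|x|=r$ meets both $\{f>0\}$ and $\{f\le0\}$. By (4.2), for large $k$ such a circle meets $N_k$ in length at least $\varepsilon_k/(Cr|\log r|)$. By Fatou's lemma, $1/(r|\log r|)$ is integrable over the mixed radii. Since this function is not integrable at zero, there is a strictly decreasing null sequence $(r_j)$ of radii that are not mixed.

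After passing to a subsequence, one of the following holds:

- $f\le0$ on all these circles. Then we put $G=\{f>0\}$ and $z_k=\min(f^+/\varepsilon_k,1)$.
- $f>0$ on all these circles. Then we put $G=\{f\le0\}$ and $z_k=1-\min(f^+/\varepsilon_k,1)$.

In both cases $z_k\to\chi_G$ pointwise, and $\nabla z_k=\pm\varepsilon_k^{-1}\chi_{N_k}\nabla f$ a.e. in $B$.

Fix an annulus $R_j=\{r_{j+1}<|x|<r_j\}$. For large $k$ we have $z_k\in H_0^1(R_j)$. Testing the bounded function $\operatorname{div}(a\nabla f)$ with $z_k$ gives $\int_{R_j}|\nabla z_k|^2\le C\varepsilon_k^{-1}\int_{R_j}z_k$. The Sobolev inequality for $W^{1,1}(\mathbb R^2)$ then yields
$$\int_{R_j}z_k^2\le C\Big(\int_{R_j}|\nabla z_k|\Big)^2\le C\,\frac{\mu(N_k\cap R_j)}{\varepsilon_k}\int_{R_j}z_k,$$
with $C$ independent of $j$ and $k$. If $\mu(G\cap R_j)>0$, it follows that $\liminf_k\mu(N_k\cap R_j)/\varepsilon_k\ge1/C$. The annuli are disjoint, so this can happen for only finitely many $j$. Thus $G$ has measure zero near the origin. □

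**Theorem 4.2.** *Let $n=2$ and $y_d\in L^\infty(\Omega)$, and let $u_a,u_b\in H^2(\Omega)$ satisfy* (1.6).

(i) *The full rate holds if and only if* (1.5) *holds with $\kappa=1$ for a single $w\in L^2(\Omega)$.*

(ii) *Let $\beta>0$. The full rate holds if and only if every critical point of $p_0$ in $T$ has a neighborhood $U$ in which $u_0=Pq$ a.e. for some $q\in H^2(U)$.*

(iii) *Let $\beta>0$ and let $u_0$ be bang-off-bang. The full rate holds if and only if, near every critical point of $p_0$ in $T$, the control $u_0$ coincides a.e. with one of the functions $u_a$, $0$, $u_b$.*

*Proof.* Assume the full rate, and let $x_0\in T\cap\Omega$ be a critical point of $p_0$. We show that $u_0=Pq$ a.e. near $x_0$ for some $q\in\mathcal R$, following the cases in the proof of Theorem 3.7.

In Case 2, the minimum in (3.3) is attained by the same sign along a null sequence, say by $+$. Then $B\cap L_0^+$ is a null set. Thus, a.e. in $B$, we have $u_0=u_+$ on $\{g>0\}$ and $u_0=u_-$ on $\{g\le0\}$. Lemma 4.1 with $f=g$ shows that $u_0=u_+$ a.e. near $x_0$ or $u_0=u_-$ a.e. near $x_0$. We take $q=\pm M\zeta$ accordingly.

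In Case 3, Lemma 3.5(ii) gives $u_0=P\bar q$ a.e. near $x_0$.

In Case 4, (3.4) shows that $\{u_0=u_-\}$ and $\{g<0\}$ coincide in $B$ up to a null set. Since $x_0\in\Sigma$, the set $\{g\ge0\}$ has positive measure in every neighborhood of $x_0$. By Lemma 4.1 with $f=-g$, the set $\{g<0\}$ has measure zero near $x_0$. The assertion now follows from (3.5).

This proves necessity in (ii). It also proves necessity in (iii), where only Case 2 occurs at points of $T$. At the non-critical points of $T\cap\Omega$, (4.1) gives (3.2) with $q^\varepsilon=0$. At all points outside $T\cap\Omega$, the choices in Cases 1 and 3 were already independent of $\varepsilon$. The partition of unity therefore produces a single source element, which proves necessity in (i).

Sufficiency in (i) is contained in Corollary 3.2. In (ii) and (iii) we have $T\subset\Omega$. After multiplication by a cutoff function, the hypothesis gives (3.2) at the critical points in $T$. At the other points, (3.2) follows from (4.1) or from Case 1. Patching as before yields condition (c) of Theorem 3.7. □

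## 5. A constructed problem in three dimensions

We show that Theorem 4.2(i) fails for $n=3$. The idea is to insert plateaus into the adjoint state, alternately on the two sides of the switching surface, in such a way that only one plateau matters at each scale.

**Proposition 5.1.** *Let $A=-\Delta$ and $u_b=-u_a=1$. For every $\beta\ge0$ there are a smooth bounded domain $\Omega\subset\mathbb R^3$ and $y_d\in L^\infty(\Omega)$ such that $\mu(T)=0$ and the full rate holds, whereas* (1.5) *fails for every $\kappa>0$ and every $w\in L^2(\Omega)$.*

*Proof.* We put
$$\psi(x)=x_1^2+x_2^2-x_3^2+4x_3^4,\qquad\Omega=\{\psi<1\}.$$
The set $\Omega$ is bounded and connected. It is smooth because the critical values of $\psi$ are $0$ and $-1/16$. For fixed $x_3$, the set $\{|\psi-t|\le\delta\}$ has area at most $2\pi\delta$. Hence
$$\mu(\Omega\cap\{|\psi-t|\le\delta\})\le C\delta\qquad\forall t\in\mathbb R,\ \delta>0.\tag{5.1}$$

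Let $t_1=1/10$ and $t_{k+1}=\exp(-1/t_k)$. Let $B_k$ be the ball of radius $t_k/4$ centered at $(t_k,0,0)$ for even $k$, and at $(0,0,t_k)$ for odd $k$. These balls are disjoint, and
$$t_{k+1}\le t_k^2/4\le(-1)^k\psi\le2t_k^2\quad\text{on }B_k.$$
Choose $\chi_k\in C_c^\infty(B_k)$ with values in $[0,1]$, equal to $1$ on the concentric ball $\frac12B_k$, and with $|\nabla^m\chi_k|\le Ct_k^{-m}$ for $m=1,2$. Define
$$\Psi=\psi+\sum_k\chi_k\big((-1)^kt_{k+1}-\psi\big).$$
The series converges in $C^1$. Its terms have disjoint supports and uniformly bounded second derivatives, so $\Psi\in W^{2,\infty}(\Omega)$. Moreover, $\Psi$ has the sign of $\psi$, and $|\Psi|\ge t_{k+1}$ on $B_k$ with equality on $\frac12B_k$.

Now we set
$$\begin{aligned}p_0&=\beta(1-\Psi),&u_0&=\chi_{\{\Psi<0\}}&&\text{if }\beta>0,\\ p_0&=-\Psi(1-\Psi),&u_0&=-\operatorname{sign}\Psi&&\text{if }\beta=0,\end{aligned}$$
and $y_d=\mathcal Su_0-\Delta p_0\in L^\infty(\Omega)$. Then $p_0=\mathcal S(y_d-\mathcal Su_0)$ and (2.2) holds, so $u_0$ is optimal for $\alpha=0$. In both cases $\mu(T)=0$ and
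$$c\min(|\Psi|,1-\Psi)\le|g|\le C|\Psi|.$$

Given small $\varepsilon$, put $\delta=\varepsilon/c$, and let $k$ be the first index with $t_{k+1}\le\delta$. The balls $B_j$ with $j<k$ do not meet $L_\varepsilon$. Those with $j>k$ lie in $\{|x|\le2\delta\}$. Together with (5.1), this gives $\mu(L_\varepsilon\setminus B_k)\le C\varepsilon$. Fix $\zeta\in C_c^\infty(\Omega)$ equal to $1$ on all the balls. Then $q^\varepsilon=(-1)^{k+1}\zeta$ satisfies $Pq^\varepsilon=u_0$ on $B_k$, and Corollary 3.2 yields the full rate.

Finally, fix $w\in L^2(\Omega)$. The functions $u_\pm$ are distinct constants, and $P\mathcal Sw$ is continuous at the origin. Its value there differs from at least one of these constants. Hence $u_0\ne P\mathcal Sw$ throughout $B_k$ for all large $k$ of one parity. For these $k$ and $\varepsilon_k=Ct_{k+1}$,
$$\mu\big(L_{\varepsilon_k}\cap\{u_0\ne P\mathcal Sw\}\big)\ge\mu(\tfrac12B_k)\ge c\,|\log t_{k+1}|^{-3}.$$
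This is not $O(\varepsilon_k^\kappa)$ for any $\kappa>0$. □

For $\beta=0$, this problem has the rates assumed in [1], Theorem 13, for every $\kappa\le1$, while the measure condition on $\{p_0\ne0\}$ fails for every exponent. Hence that theorem does not extend to any $\kappa\in(0,1]$.

## A. Proof of Lemma 3.6

The proof uses a Whitney-type covering and distinguishes between large and small slopes of local affine approximations. Decompositions of this kind come from extension theory, see Fefferman, Israel and Luli [3] and, for sign constraints, Jiang and Luli [7].

Put $D_1=D$ and $D_0=\{h<0\}\setminus D$. If one of these sets is empty, then $\tilde h=0$ or $\tilde h=h$ has the required properties. Otherwise, for small $\delta>0$, let
$$f=h+\delta,\qquad F_k=D_k\cap\{f\le0\},\quad k=0,1.$$
The sets $F_0,F_1$ are nonempty, compact and disjoint, and their union is $\{f\le0\}$. We will construct a smooth function $\theta:\mathbb R^n\to[0,1]$ with
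$$\theta=k\ \text{ on }F_k,\qquad\|\nabla^2(\theta f)\|_{L^2(\mathbb R^n)}\le C\|\nabla^2h\|_{L^2(\mathbb R^n)},\tag{A.1}$$
where $C$ depends only on $n$.

This suffices. Indeed, $\theta f=f$ on $F_1$, $\theta f\ge0$ outside $F_1$, and $|\theta f|\le|h|+\delta$. As $\delta\to0$, a subsequence of $\theta f$ converges weakly in $H^2_{\rm loc}$ and locally uniformly. Since every point of $D$ lies in $F_1$ for small $\delta$, the limit is the desired function $\tilde h$.

**Step 1. The covering.** The function $\rho(x)=\max_k\operatorname{dist}(x,F_k)$ is $1$-Lipschitz and has a positive lower bound. The open ball $B(x,\rho(x))$ meets at most one of $F_0,F_1$. Its closure meets both. Being connected, the closure cannot lie in $F_0\cup F_1$, and so it contains a zero of $f$.

By [6], Theorem 1.4.10, there is a locally finite covering of $\mathbb R^n$ by balls $B_i=B(x_i,r_i)$, $r_i=\rho(x_i)/10$, with overlap bounded in terms of $n$. There is also a partition of unity $0\le\phi_i\in C_c^\infty(B_i)$ with $|\nabla^m\phi_i|\le Cr_i^{-m}$ for $m=1,2$. Put $\hat B_i=B(x_i,20r_i)$, and fix a zero $z_i\in\bar B(x_i,10r_i)$ of $f$. If $B_i\cap B_j\ne\emptyset$, the Lipschitz property of $\rho$ gives
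$$\tfrac9{11}\le r_i/r_j\le\tfrac{11}9,\qquad\bar B(x_i,11r_i)\subset\hat B_i\cap\hat B_j.\tag{A.2}$$

Let $s=7/4$. Since $n\le3$, the space $W^{2,s}$ on a ball embeds into $L^\infty$ and into $H^1$. By Poincaré's inequality and scaling, there are affine functions $\ell_i$ with
$$\sup_{\hat B_i}|f-\ell_i|\le\eta_i,\qquad\|\nabla f-\nabla\ell_i\|_{L^2(B_i)}\le\frac{\eta_i}{r_i}\,\mu(B_i)^{1/2},\tag{A.3}$$
where
$$\eta_i:=Cr_i^2\Big(\frac1{\mu(\hat B_i)}\int_{\hat B_i}|\nabla^2h|^s\Big)^{1/s}.$$

**Step 2. Definition of $\theta$.** Call $i$ *steep* if $r_i|\nabla\ell_i|>2\eta_i$. For steep $i$, put $\nu_i=\nabla\ell_i/|\nabla\ell_i|$ and $H_i=\hat B_i\cap\{\ell_i<-\eta_i\}$. By (A.3),
$$z\in\bar B(x_i,10r_i),\quad f(z)\le0\quad\Longrightarrow\quad z-r_i\nu_i\in H_i.\tag{A.4}$$
Thus $H_i$ is a nonempty convex subset of $\{f<0\}$. It lies in exactly one $F_k$, and we set $\theta_i=k$. If $i$ is not steep, we set $\theta_i=1$ if $B_i$ meets $F_1$, and $\theta_i=0$ otherwise. Let $\theta=\sum_i\theta_i\phi_i$.

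Suppose that $B_i$ contains a point $z\in F_k$. We claim that $\theta_i=k$. This is clear if $i$ is not steep. If $i$ is steep, then $z-r_i\nu_i\in H_i\cap B(x_i,2r_i)$ by (A.4), and this ball meets only one of $F_0,F_1$. Hence $\theta=k$ on $F_k$.

**Step 3. The function $\theta$ varies only where the slope is small.** We claim that
$$B_i\cap B_j\ne\emptyset,\quad\theta_i\ne\theta_j\quad\Longrightarrow\quad r_i|\nabla\ell_i|\le4(\eta_i+\eta_j).\tag{A.5}$$
By (A.2) and (A.3), $|\ell_i-\ell_j|\le\eta_i+\eta_j$ on $\bar B(x_i,11r_i)$. In particular, $r_i|\nabla\ell_i-\nabla\ell_j|\le\eta_i+\eta_j$.

Suppose that the conclusion of (A.5) fails. Then $i$ is steep. So is $j$, because $r_j|\nabla\ell_j|>\frac{27}{11}(\eta_i+\eta_j)$. The point $z=z_i-r_i\nu_i$ lies in $H_i\cap\hat B_j$ and satisfies
$$\ell_j(z)\le\ell_i(z)+\eta_i+\eta_j\le2\eta_i+\eta_j-r_i|\nabla\ell_i|<-\eta_j.$$
Thus $z\in H_i\cap H_j$, which contradicts $\theta_i\ne\theta_j$.

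**Step 4. The estimate.** Let $\mathcal M$ be the Hardy–Littlewood maximal operator, and put $\omega=(\mathcal M|\nabla^2h|^s)^{1/s}$. Since $\mathcal M$ is bounded on $L^{2/s}$, we have $\|\omega\|_{L^2}\le C\|\nabla^2h\|_{L^2}$.

Fix $i$. If all balls meeting $B_i$ carry the value $\theta_i$, then $\theta$ is constant in $B_i$, and $|\nabla^2(\theta f)|\le|\nabla^2h|$ there.

Otherwise, (A.5) applies for some $j$. For every $x\in B_i$, both $\hat B_i$ and $\hat B_j$ lie in $B(x,30r_i)$. Hence $\eta_i+\eta_j\le Cr_i^2\inf_{B_i}\omega$. Combining (A.3) and (A.5) with $|\ell_i(z_i)|\le\eta_i$, we obtain
$$\int_{B_i}\big(r_i^{-4}f^2+r_i^{-2}|\nabla f|^2\big)\le C\,\mu(B_i)\,r_i^{-4}(\eta_i+\eta_j)^2\le C\int_{B_i}\omega^2.$$
Since $|\nabla^m\theta|\le Cr_i^{-m}$ in $B_i$ for $m=1,2$, the product rule gives in either case
$$\int_{B_i}|\nabla^2(\theta f)|^2\le C\int_{B_i}\big(|\nabla^2h|^2+\omega^2\big).$$
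Summing over $i$ and using the bounded overlap proves (A.1). □
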